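# Uniform Distribution Theory and the Exact Scale of Quantile Crossing for Online Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wei, Li, Wang and Wu (2026) proved a Gaussian approximation for suffix-averaged stochastic subgradient descent (SSGD) with a constant learning rate $\gamma$, at one quantile level and one starting point. We determine how far this theory extends across quantile levels. Under the same fourth-moment condition, its linearization holds simultaneously for all levels in an interval and all starting points in a ball. This gives a functional central limit theorem for the unsmoothed recursion. We then prove two sharp lower bounds. First, for $\gamma\le n^{-2/3}$ the uniform linearization error has exact order $n^{-1/2}\gamma^{1/4}\sqrt{\log n}$, and we identify its limiting constant. Second, for every design with an intercept, fitted quantiles cross at levels a distance of order $\sqrt{\gamma\log n/n}$ apart. This happens even at the mean covariate, where offline quantile regression never crosses. For bounded covariates no crossing of larger order occurs. With $p$ moments the upper bound gains a term $n^{1/p-1}$, and an example shows that this exponent is optimal.

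## 1 Introduction

When observations arrive too quickly to be stored, a regression must be fitted by a recursion that reads each of them once. For quantile regression the standard recursion is SSGD. Shen et al. (2025) and Zhang et al. (2025) bound its estimation error, and Lee et al. (2025) use it for inference. Wei, Li, Wang and Wu (2026), hereafter WLWW, hold the learning rate constant and average a suffix of the iterates. They obtain a finite-sample Gaussian approximation when the covariates have only four moments. Their main step replaces the estimator by a linear statistic, at a standardized cost of order $\gamma^{1/4}+\sqrt n\gamma$.

These results concern a fixed quantile level, whereas applications usually concern the whole curve. The wage study in WLWW, for instance, treats nine levels by a Bonferroni correction. Offline, three facts about the curve are classical. It satisfies a functional central limit theorem (Gutenbrunner and Jurečková, 1992; Angrist et al., 2006). For sample quantiles, its uniform linearization error has exact order $n^{-3/4}\sqrt{\log n}$ (Kiefer, 1970). It is monotone at the mean covariate (Bassett and Koenker, 1982), although it can cross elsewhere (Neocleous and Portnoy, 2008). We show that the first fact survives online and that the other two fail by amounts that can be determined.

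The closest work is by Chen, Keilbar and Wu (2025). They illustrate crossing of the scalar recursion numerically and remove it by smoothing the score. Monotonicity then carries their Gaussian approximation from a grid to an interval of levels. Their theory covers marginal quantiles and a local constant extension, and it gives neither uniform results nor a crossing rate for linear regression. For the unsmoothed scalar recursion, Li, Lei and Wu (2026) give a fixed-level upper bound on the Bahadur remainder. We know of no earlier functional limit theorem in the quantile level, or bound on the extent of crossing, for SSGD in linear quantile regression.

The difficulty is that the iterates are neither monotone nor continuous in the level. An arbitrarily small change can reverse one residual sign, and this moves every later iterate. We therefore count all sign sequences that near ties can produce. The count reduces a statement about every level and starting point to a statement about adapted recursions.

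The crossing lower bound has an arithmetic source. After $k$ steps, the intercepts at levels $\tau$ and $\tau+h$ differ by $\gamma(kh-\text{integer})$. Once $nh$ is large, the runs must stay an average distance of order at least $\gamma$ apart, even if $h$ is much smaller than $\gamma$. Observations falling between them create noise that eventually reverses the order of some pair. A related lattice structure is used for a single scalar run by Wei, Li, Chen and Wu (2025).

*Contributions.* **(1)** We make the localization and linearization of WLWW uniform in the level and the starting point, and deduce a functional central limit theorem (Sections 2.3 and 3.1). **(2)** We prove an online Bahadur–Kiefer law with an explicit constant. It shows that the resulting term $\gamma^{1/4}\sqrt{\log n}$ cannot be reduced for any admissible distribution (Section 3.2). **(3)** We give matching upper and lower bounds on quantile crossing, including the effect of heavy-tailed covariates (Section 4).

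*Notation.* The symbol $|\cdot|$ denotes the Euclidean or operator norm. The dimension $d$ is fixed. Positive constants $c,C$ may change between occurrences. They depend on the model and on quantities fixed in a statement, but not on $n$, $\gamma$, the level or the starting point.

## 2 The Recursive Quantile Regression Process

### 2.1 The Process for a Fixed Data Set

Let $(x_k,y_k)$, $1\le k\le n$, be i.i.d. copies of $(x,y)\in\mathbb R^d\times\mathbb R$. Write $F(\cdot\mid x)$ and $f(\cdot\mid x)$ for the conditional distribution function and density of $y$. Fix a nondegenerate compact interval $\mathcal I\subset(0,1)$. The model is
$$F(x^\top\beta^*(\tau)\mid x)=\tau,\qquad\tau\in\mathcal I .$$
The offline estimator $\hat\beta(\tau)$ minimizes $\sum_k\rho_\tau(y_k-x_k^\top\beta)$, where $\rho_\tau(u)=u(\tau-\mathbf 1\{u<0\})$. With $\bar x_n=n^{-1}\sum_kx_k$, the function $\tau\mapsto\bar x_n^\top\hat\beta(\tau)$ is nondecreasing for every sample (Koenker, 2005, Theorem 2.5).

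### 2.2 The Process for Streaming Data

Fix a closed ball $\mathcal D\subset\mathbb R^d$. For $\tau\in\mathcal I$ and $b\in\mathcal D$, define $\beta_k=\beta_k(\tau,b)$ by
$$\beta_0=b,\qquad \beta_k=\beta_{k-1}+\gamma x_k\big(\tau-\mathbf 1\{y_k<x_k^\top\beta_{k-1}\}\big).\tag{1}$$
All levels use the same observations. The suffix average is
$$\beta_n^{\rm SF}(\tau,b)=\frac1m\sum_{k=T}^n\beta_k(\tau,b),\qquad m=n-T+1 .$$
We abbreviate $\beta^{\rm SF}_n(\tau)=\beta^{\rm SF}_n(\tau,b(\tau))$. Unless we say otherwise, the starting points $b(\tau)\in\mathcal D$ are arbitrary and may depend on the entire sample.

### 2.3 Uniform Convergence under Finite Moments

Put $f_\tau(x)=f(x^\top\beta^*(\tau)\mid x)$.

**Assumption 1 (Conditional density).** There are $\mu,M_f,L>0$ such that, for almost every $x$, all $\tau\in\mathcal I$ and all $t\in\mathbb R$, the model holds and
$$f_\tau(x)\ge\mu,\qquad f(t\mid x)\le M_f,\qquad|f(x^\top\beta^*(\tau)+t\mid x)-f_\tau(x)|\le L|t| .$$

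**Assumption 2 (Finite moment).** $\mathbb E|x|^p<\infty$ for some $p\ge4$, and $\Sigma=\mathbb E[xx^\top]$ is positive definite.

**Assumption 3 (Tuning).** $m\asymp n$, $\gamma\le(\sqrt n\log n)^{-1}$, and $\gamma T\ge C_0\log n$. Here $C_0\ge1$ is a sufficiently large constant determined by the model and $\mathcal D$.

Assumptions 1 and 2 are those of WLWW, imposed at each level of $\mathcal I$ with common constants. Their local Lipschitz condition implies the displayed one, with a larger $L$, because the density is bounded. Assumption 3 covers their tunings $\gamma=c_0n^{-\nu}\log n$ and $T\asymp n^\kappa$ with $1/2<\nu\le\kappa\le1$, provided $c_0$ is large when $\nu=\kappa$.

**Theorem 1 (Uniform convergence of SSGD).** *Suppose that Assumptions 1–3 hold. For large $n$, with probability at least $1-n^{-1}-n\mathbb P(|x|>n^{1/4})$,*
$$\sup_{\tau\in\mathcal I,\,b\in\mathcal D}\ \max_{T\le k\le n}|\beta_k(\tau,b)-\beta^*(\tau)|\le C\sqrt{\gamma\log n}.$$

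This probability tends to one because $\mathbb E|x|^4<\infty$.

## 3 Uniform Distribution Theory

We first bound the uniform linearization error and then find its exact size.

### 3.1 Gaussian Approximation of the Process

The variable $U_k=F(y_k\mid x_k)$ is uniform and independent of $x_k$. Moreover, $U_k<\tau$ exactly when $y_k<x_k^\top\beta^*(\tau)$. Define
$$A(\tau)=\mathbb E[f_\tau(x)xx^\top],\qquad Z_k(\tau)=x_k(\tau-\mathbf 1\{U_k<\tau\}),$$
$$H_k(\tau)=\gamma\sum_{j=\max(k,T)}^n(I_d-\gamma A(\tau))^{j-k},\qquad L_n(\tau)=\frac1m\sum_{k=1}^nH_k(\tau)Z_k(\tau).$$
Up to truncation, $L_n(\tau)$ is the linear statistic that WLWW couple with a Gaussian vector. The remainder is
$$R_n(\tau,b)=\beta_n^{\rm SF}(\tau,b)-\beta^*(\tau)-L_n(\tau).$$

**Theorem 2 (Uniform linearization).** *Under the conditions of Theorem 1, and with the probability stated there,*
$$\sqrt n\sup_{\tau\in\mathcal I,\,b\in\mathcal D}|R_n(\tau,b)|\le C\big(\gamma^{1/4}\sqrt{\log n}+\sqrt n\gamma\big).$$

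**Corollary 1 (Functional CLT).** *Under Assumptions 1–3,*
$$\sqrt m\,\{\beta^{\rm SF}_n(\cdot)-\beta^*(\cdot)\}\ \Rightarrow\ A(\cdot)^{-1}\Sigma^{1/2}\mathbb B(\cdot)\quad\text{in }\ell^\infty(\mathcal I)^d,$$
*where $\mathbb B$ consists of $d$ independent Brownian bridges.*

When $T=o(n)$, this is the limit of the offline process. The quenched theory of WLWW fixes the starting point in advance. Corollary 1 also allows a warm start computed from the same data.

### 3.2 An Online Bahadur–Kiefer Law

Let $\Gamma(\tau)$ solve $A(\tau)\Gamma+\Gamma A(\tau)=\tau(1-\tau)\Sigma$. For $v\ne0$ put
$$\sigma_v^2(\tau)=\sqrt{\frac2\pi}\;\mathbb E\Big[f_\tau(x)\big(v^\top A(\tau)^{-1}x\big)^2\sqrt{x^\top\Gamma(\tau)x}\Big],\qquad\sigma_v=\max_{\tau\in\mathcal I}\sigma_v(\tau)>0 .$$

**Theorem 3 (Exact size of the remainder).** *Suppose that Assumptions 1–3 hold and $\gamma\le n^{-2/3}$. Fix $v\neq0$ and $\varepsilon>0$. There is $C_\varepsilon$ such that, if $n\gamma\ge C_\varepsilon\log n$, then with probability tending to one*
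$$\left|\frac{\sqrt m\,\sup_{\tau\in\mathcal I}|v^\top R_n(\tau,b(\tau))|}{\gamma^{1/4}\sqrt{\log(1/\gamma)}}-\sigma_v\right|\le\varepsilon .$$
*In particular, the ratio converges in probability to $\sigma_v$ when $n\gamma/\log n\to\infty$.*

The condition $\gamma\le n^{-2/3}$ makes the second term of Theorem 2 negligible. The theorem includes the tuning $\gamma=c_0\log n/n$ preferred by WLWW, for large $c_0$. There the remainder has exact order $(\log n/n)^{3/4}$.

**Remark 1 (Comparison with sample quantiles).** For uniform observations, Kiefer (1970) showed that the supremum of the offline remainder, multiplied by $n^{3/4}/\sqrt{\log n}$, converges in law to $\sup|\mathbb B|^{1/2}$. The online remainder is larger by a factor of order $(n\gamma)^{1/4}$, which diverges under Assumption 3. When $n\gamma/\log n\to\infty$ its limit is also nonrandom. For $x\equiv1$, uniform $y$ and $1/2\in\mathcal I$, the constant is $\sigma_1=(4\pi)^{-1/4}$.

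**Remark 2 (Scope).** Theorem 3 compares the estimator with its linear statistic on the same sample. It does not bound the error of other Gaussian couplings from below. Offline, such couplings can beat the Bahadur rate (Portnoy, 2012).

## 4 The Exact Scale of Quantile Crossing

Assumptions 1 and 2 imply that $\beta^*$ is differentiable, with
$$x^\top\dot\beta^*(\tau)=1/f_\tau(x),\qquad A(\tau)\dot\beta^*(\tau)=\mathbb Ex;\tag{2}$$
see Appendix A.1. Hence $x_0^\top\dot\beta^*(\tau)\ge1/M_f$ for every $x_0$ in the closed convex hull $\mathcal X$ of the support of $x$. The *crossing width* at $x_0$ is
$$\mathcal W_n(x_0)=\sup\big\{h>0:\ \tau,\tau+h\in\mathcal I,\ x_0^\top\beta^{\rm SF}_n(\tau+h)<x_0^\top\beta^{\rm SF}_n(\tau)\big\},$$
with $\sup\emptyset=0$.

### 4.1 Increments of the Process

**Theorem 4 (Upper bound).** *Suppose that Assumptions 1–3 hold. Let $a_n=n^{1/p}$, or $a_n=\log n$ if $x$ is bounded. With probability tending to one, for all $\tau<\tau+h$ in $\mathcal I$,*
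$$|\beta^{\rm SF}_n(\tau+h)-\beta^{\rm SF}_n(\tau)-h\dot\beta^*(\tau)|\le C\Big\{\sqrt{\frac{(h+\gamma)\log n}{n}}+\frac{a_n}n+h^2+h\sqrt{\gamma\log n}\Big\}.\tag{3}$$
*On the same event, uniformly over $x_0$ in a fixed bounded subset of $\mathcal X$,*
$$\mathcal W_n(x_0)\le C\Big(\sqrt{\frac{\gamma\log n}n}+\frac{a_n}n\Big).\tag{4}$$

Thus a grid with spacing above (4) needs neither smoothing nor rearrangement at those covariate values.

### 4.2 Crossing Cannot Be Avoided

**Theorem 5 (Lower bound).** *Suppose that Assumptions 1–3 hold, that the first coordinate of $x$ equals one, and that all levels share a nonrandom starting point. Let $x_0$ satisfy*
$$\mathbb E\big[(x_0^\top A(\tau)^{-1}x)^2xx^\top\big]\succ0\quad\text{for some }\tau\in\mathcal I.\tag{5}$$
*Then, with probability tending to one,*
$$\mathcal W_n(x_0)\ge c\sqrt{\frac{\gamma\log n}n}.$$
*Condition (5) always holds at $x_0=\mathbb Ex$, and the conclusion also holds at $\bar x_n$.*

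Condition (5) holds for every $x_0\ne0$ when the covariates other than the intercept have a joint density. For bounded designs with an intercept, Theorems 4 and 5 give
$$\mathcal W_n(\bar x_n)\asymp\sqrt{\gamma\log n/n}$$
with probability tending to one. The corresponding offline width is zero.

The second term of (4) is the cost of assuming only $p$ moments. Its exponent cannot be lowered.

**Proposition 1 (Heavy-tailed covariates).** *Let $p\ge4$ and $0<\kappa<1/p$. There are a model with $d=2$ satisfying Assumptions 1 and 2, and a point $x_0$ in the support of $x$, with the following property. For every tuning satisfying Assumption 3 and every common nonrandom starting point, $\mathbb P\{\mathcal W_n(x_0)\ge n^{\kappa-1}\}\to1$.*

## Appendix A. Regularity and Auxiliary Lemmas

Throughout, $n$ is large and
$$\ell=\log n,\qquad r=\sqrt{\gamma\ell},\qquad\eta=n^{-3},\qquad k_1=\lceil T/4\rceil,\qquad k_2=\lceil T/2\rceil .$$
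Assumption 3 gives $n\gamma\ge\ell$ and $\max(\gamma,n^{-1/2})\le r\le n^{-1/4}$. Finitely many contraction factors $1-c\gamma$ occur below, each with $c$ determined by the model and $\mathcal D$. We choose $C_0$ so that $(1-c\gamma)^{T/5}\le n^{-3}$ for all of them.

An event is *overwhelming* if its complement has probability at most $Cn^{-20d-30}$, uniformly over the runs concerned.

### A.1 The Model and the Weights

The monotone function $F(\cdot\mid x)$ has derivative $f_\tau(x)\ge\mu$ at $x^\top\beta^*(\tau)$. Its inverse therefore has derivative $1/f_\tau(x)$ at $\tau$. Since the covariates span $\mathbb R^d$, this proves (2). It also gives $|f_\tau(x)-f_{\tau'}(x)|\le L|\tau-\tau'|/\mu$. Thus $A$ and $\beta^*$ are Lipschitz, and $\mu\Sigma\preceq A\preceq M_f\Sigma$.

Put $\Xi=I_d-\gamma A$, so that $|\Xi|\le1-c\gamma$. Then $H_k=A^{-1}(\Xi^{(T-k)_+}-\Xi^{n-k+1})$, and $|\Xi(\tau)^j-\Xi(\tau')^j|\le Cj\gamma(1-c\gamma)^{j-1}|\tau-\tau'|$. Consequently,
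$$|H_k|\le C,\qquad|H_k(\tau)-H_k(\tau')|\le C|\tau-\tau'|,\qquad\sum_k|H_k-A^{-1}\mathbf 1\{k\ge T\}|^2\le C/\gamma .\tag{6}$$
Also $H_k=A^{-1}+o(1)$ uniformly for $T\le k\le T+m/2$.

If $e_k=\Xi e_{k-1}+\gamma u_k$ and $|e_{k_2}|\le n$, then iterating from time $k_2$ gives
$$\sum_{k=T}^ne_k=\sum_{k>k_2}H_ku_k+O(1).\tag{7}$$

### A.2 Truncation

Let $B\in[3,n^{1/4}]$ satisfy $n\mathbb P(|x|>B)\to0$. We take $B=n^{1/4}$ unless stated otherwise. Put $\tilde B=B\ell/\log B$, so that $\ell\le\tilde B\le4n^{1/4}$.

From now on we condition on $\max_k|x_k|\le B$. The data remain i.i.d., the law of $y$ given $x$ is unchanged, and the fourth moment of $x$ stays bounded. We write $\mathbb E_0$ for the original expectation, which still defines $A$ and $\Sigma$. By Hölder's inequality, conditioning changes the mean of a function bounded by $1+|x|^2$ by $O(n^{-1/2})$. For a function bounded by $1+|x|^3$, the change is $O(n^{-1/4})$.

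### A.3 From Adapted Runs to All Runs

For $\theta=(\tau,b)$ and $s\in\{0,1\}^n$, define the *run*
$$\beta_k^{\theta,s}=b+\gamma\sum_{i\le k}x_i(\tau-s_i).$$
Step $k$ is a *near tie* if $|y_k-x_k^\top\beta^{\theta,s}_{k-1}|\le\eta$. The run is *admissible* if $s_k=\mathbf 1\{y_k<x_k^\top\beta^{\theta,s}_{k-1}\}$ at every step that is not a near tie. We call (1) the *true* run. The quantities $\beta_n^{\rm SF}$ and $R_n$ are defined for every run by the same formulas.

Let $(\mathcal F_k)$ be a filtration such that $(x_k,y_k)$ is $\mathcal F_k$-measurable and independent of $\mathcal F_{k-1}$. An *adapted run* is an admissible run with nonrandom $\theta$ and $\mathcal F_k$-measurable $s_k$. A pair of adapted runs uses a common filtration. We write $\mathbb E_{k-1}$ for expectation given $\mathcal F_{k-1}$.

The next proof counts the leaves of a tree by a random descent, as in Knuth (1975). Bounded densities are used in a similar spirit to control the discontinuities of an algorithm by Gupta and Roughgarden (2017).

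**Lemma 1.** *Fix $\theta,\theta'$, and let $G$ be a measurable property of the data and two sign sequences. If every pair of adapted runs from $\theta,\theta'$ has property $G$ with probability at most $\varepsilon$, then*
$$\mathbb P(\text{some admissible pair has property }G)\le\sqrt{2\varepsilon}.$$

*Proof.* Generate two adapted runs by deciding every near tie with a fresh fair coin. Let $\mathsf N$ be the number of coins used. Given the data, an admissible pair with $j$ near ties is generated with probability $2^{-j}$. The expected number of admissible pairs with property $G$ is therefore
$$\mathbb E[2^{\mathsf N}\mathbf 1_G]\le(\varepsilon\,\mathbb E4^{\mathsf N})^{1/2}.$$
Each step uses at most two coins, and it uses at least one with conditional probability at most $4M_f\eta$. Hence $\mathbb E4^{\mathsf N}\le(1+60M_f\eta)^n\le2$. ∎

Take a product grid in $\mathcal I\times\mathcal D$ with $O(n^{5d+5})$ points. Round each $\theta$ to a grid point $\theta^\circ$, moving $\tau$ and $b$ by at most $n^{-5}$ and preserving the order of levels. If $s$ is the true sign sequence at $\theta$, then
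$$\max_k|\beta_k^{\theta,s}-\beta_k^{\theta^\circ,s}|\le n^{-5}(1+n\gamma B)\le n^{-4}.\tag{8}$$
Since $Bn^{-4}\le\eta$, the sequence $s$ is admissible for $\theta^\circ$. Lemma 1 and a union bound give the following.

**Transfer principle.** A property that is overwhelming for every adapted pair holds, with probability $1-O(n^{-5})$, for all admissible pairs at all grid points. By (8), every pair of true runs is within $n^{-4}$ of such a pair.

With probability at least $1-n^{-3}$, no two $U_k$ are within $n^{-5}$ of each other. Rounding then changes at most one indicator in $L_n$, so by (6) it changes $mR_n$ by at most $CB$.

### A.4 One-Step Estimates

Let $u,u'$ be $\mathcal F_{k-1}$-measurable and within distance $\rho$ of $\beta^*(\tau)$, and put $\delta=u'-u$. Let $\chi\in\{-1,0,1\}$ equal $\mathbf 1\{y_k<x_k^\top u'\}-\mathbf 1\{y_k<x_k^\top u\}$ unless $y_k$ is within $\eta$ of one of the two thresholds. Integrating the density between the thresholds gives
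$$\begin{aligned}\mathbb E_{k-1}[\chi\mid x_k]&=f_\tau(x_k)x_k^\top\delta+O(\rho|x_k|^2|\delta|+\eta),\\ \mathbb E_{k-1}[|\chi|\mid x_k]&=f_\tau(x_k)|x_k^\top\delta|+O(\rho|x_k|^2|\delta|+\eta),\\ \mathbb E_{k-1}[|\chi|\mid x_k]&\le M_f|x_k||\delta|+C\eta .\end{aligned}\tag{9}$$
Hence, for $j=1,2,3$,
$$|\mathbb E_{k-1}[x_k\chi]-A\delta|\le C(\rho+n^{-1/2})|\delta|+C\eta,\qquad\mathbb E_{k-1}[|x_k|^j|\chi|]\le C(|\delta|+\eta).\tag{10}$$
For true runs the terms in $\eta$ are absent.

### A.5 Martingale Lemmas

The following lemmas are versions of the Chernoff bound, exponential drift analysis (Hajek, 1982), and the truncated second-moment method.

**Lemma 2.** *Let $X_k$ be adapted, with $|X_k|\le KB$ and $K\ge1$. Put $N=\sum_k(X_k-\mathbb E_{k-1}X_k)$ and $V_j=\sum_k\mathbb E_{k-1}|X_k|^j$. For positive $\lambda,t,v_2,v_3$,*
$$\mathbb P(|N|\ge t,\,V_2\le v_2,\,V_3\le v_3)\le2\exp\{-\lambda t+\lambda^2v_2/2+\lambda^3e^{\lambda KB}v_3\}.\tag{11}$$
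*In particular, if $V_2+V_3\le u$ is overwhelming, then so is $|N|\le C(\sqrt{u\ell}+\tilde B)$.*

*Proof.* Taylor's formula and $\log z\le z-1$ give
$$\log\mathbb E_{k-1}e^{\pm\lambda(X_k-\mathbb E_{k-1}X_k)}\le\tfrac12\lambda^2\mathbb E_{k-1}X_k^2+\lambda^3e^{\lambda KB}\mathbb E_{k-1}|X_k|^3.$$
Markov's inequality for the resulting supermartingale proves (11). For the last claim take $\lambda=\min\{\sqrt{\ell/u},(\log B)/(2KB)\}$ and $t=C\ell/\lambda$. Then $\lambda e^{\lambda KB}\le1/2$, so the exponent is at most $-(C-1)\ell$. ∎

We apply Lemma 2 to vectors coordinate by coordinate.

**Lemma 3.** *Let $W_k\ge0$ be adapted, let $S$ be a stopping time, and let $0<\alpha<1$ and $K\ge0$. Suppose that $W_{k_0}\le w$ on $\{S>k_0\}$ and that, for $k>k_0$,*
$$\mathbb E_{k-1}e^{W_k}\le e^{(1-\alpha)W_{k-1}+\alpha K}\quad\text{on }\{S\ge k\}.$$
*Put $w_k=(1-\alpha)^{k-k_0}w+K$. Then, for $k_0<k\le n$,*
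$$\mathbb E[e^{W_k};S\ge k]\le e^{w_k},\qquad\mathbb E\Big[\exp\Big(\alpha\sum_{i=k}^{n-1}W_i\Big);S\ge n\Big]\le e^{w_k+n\alpha K}.$$

*Proof.* The first bound follows by induction, using Jensen's inequality for $z\mapsto z^{1-\alpha}$. The second follows from the first because $\exp\{W_j+\alpha\sum_{i=k}^{j-1}(W_i-K)\}\mathbf 1\{S\ge j\}$, $j\ge k$, is a supermartingale. ∎

**Lemma 4.** *For $j\le J$, let $\psi_{k,j}$ be adapted, with $|\psi_{k,j}|\le\delta\le1/4$ and $\psi_{k,i}\psi_{k,j}=0$ for $i\ne j$. Suppose that, almost surely,*
$$\sum_k\mathbb E_{k-1}\psi_{k,j}^2\le u,\qquad\sum_k(\mathbb E_{k-1}\psi_{k,j})^2\le\omega,$$
*where $J\to\infty$, $\omega\to0$ and $\limsup(\frac12+2\delta)u/\log J<1$. Let $\mathbb Q_j$ have density*
$$\mathcal E_j=\prod_k(1+\psi_{k,j}-\mathbb E_{k-1}\psi_{k,j})$$
*with respect to $\mathbb P$. If events $G_j$ satisfy $\min_j\mathbb Q_j(G_j)\to1$, then $\mathbb P(\bigcup_jG_j)\to1$.*

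*Proof.* For $|z|\le1/2$ we have $(1+z)\log(1+z)\le z+z^2/2+|z|^3$. Under $\mathbb Q_j$, the predictable part of $\log\mathcal E_j$ is therefore at most $(\frac12+2\delta)u$, and its martingale part has second moment at most $Cu$. By Chebyshev's inequality, $\max_j\mathbb Q_j(\mathcal E_j>J^{1-c})\to0$ for some $c>0$.

Put $Y_j=\mathcal E_j\mathbf 1\{G_j,\ \mathcal E_j\le J^{1-c}\}$. Then $\mathbb EY_j\to1$ uniformly in $j$, and $\mathbb EY_j^2\le J^{1-c}$. For $i\ne j$, the product of the $k$th factors of $\mathcal E_i$ and $\mathcal E_j$ has conditional mean $1-(\mathbb E_{k-1}\psi_{k,i})(\mathbb E_{k-1}\psi_{k,j})$. The product of these means is at most $e^\omega$, so $\mathbb EY_iY_j\le\mathbb E\mathcal E_i\mathcal E_j\le e^\omega$. By Cauchy–Schwarz,
$$\mathbb P\Big(\sum_jY_j>0\Big)\ge\frac{(1-o(1))J^2}{J^{2-c}+e^\omega J^2}\to1.\qquad∎$$

We will also use that, for $\mathcal F_k$-measurable $Y$,
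$$\mathbb E^{\mathbb Q_j}_{k-1}Y=\mathbb E_{k-1}Y+\operatorname{Cov}_{k-1}(Y,\psi_{k,j}),\qquad\mathbb E^{\mathbb Q_j}_{k-1}Y^2\le2\mathbb E_{k-1}Y^2.\tag{12}$$

## Appendix B. Proof of Uniform Convergence and Linearization

### B.1 One Run

For a run at level $\tau$, put $\Delta_k=\beta_k-\beta^*(\tau)$ and $\chi_k=s_k-\mathbf 1\{U_k<\tau\}$. Then $\Delta_k=\Delta_{k-1}+\gamma Z_k-\gamma x_k\chi_k$. As in Zhang et al. (2025) and WLWW, localization comes from an exponential Lyapunov function.

**Lemma 5.** *There is a constant $C_1$ such that, for every adapted run, the following event is overwhelming:*
$$\max_{k_1\le k\le n}|\Delta_k|\le C_1r,\qquad\sum_{k=k_1}^{n-1}|\Delta_k|^2\le Cn\gamma .$$

*Proof.* Let $r_0=\sup_{\tau,b}|b-\beta^*(\tau)|$, and let $S$ be the first time that $|\Delta_k|>r_0+1$. For a unit vector $e$, the function
$$t\mapsto\mathbb E\big[e^\top x\{F(x^\top\beta^*+te^\top x\mid x)-\tau\}\big]$$
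is nondecreasing. By (10) it is at least $ct$ for small $t\geq0$. Hence, for $k\le S$,
$$\Delta_{k-1}^\top\mathbb E_{k-1}[x_k\chi_k]\ge c|\Delta_{k-1}|^2-C\eta.$$

Put $g_k=(r^2+|\Delta_k|^2)^{1/2}$ and $W_k=\lambda(g_k-r)$, where $\lambda=\varepsilon_0r/\gamma$ and $\varepsilon_0\le1$ is a small constant. Write $\Delta=\Delta_{k-1}$, $g=g_{k-1}$ and $\xi=\Delta_k-\Delta$. Then
$$g_k-g\le\frac{\Delta^\top\xi+|\xi|^2/2}{g},\qquad|g_k-g|\le\min\Big\{|\xi|,\frac{2|\Delta||\xi|+|\xi|^2}g\Big\}.$$
Since $\lambda|\xi|\le\varepsilon_0rB\le1$, we may use $e^z\le1+z+z^2$. For $k\le S$,
$$\log\mathbb E_{k-1}e^{W_k-W_{k-1}}\le\lambda\frac{-c\gamma|\Delta|^2+C\gamma^2}g+C\lambda^2\frac{\gamma^2|\Delta|^2+\gamma^4}{g^2}\le-c\gamma W_{k-1}+C\gamma .$$
The last step uses $\lambda\gamma/g\le\varepsilon_0$, the smallness of $\varepsilon_0$, and $g-r\le|\Delta|^2/g$.

Apply Lemma 3 with $k_0=0$, $w=\lambda r_0$, $\alpha=c\gamma$ and $K=C$. It gives $\mathbb P(S=k)\le Ce^{-\lambda(1-r)}$. As $\lambda\ge\varepsilon_0n^{1/4}$, the event $S>n$ is overwhelming. For $k\ge k_1$ we have $w_k\le C$. By Markov's inequality, the bounds $\max_{k\ge k_1}W_k\le C\ell$ and $\sum_{k=k_1}^{n-1}W_k\le Cn$ are overwhelming.

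The first bound gives $g_k\le C_1r$. Then $W_k=\lambda|\Delta_k|^2/(g_k+r)\ge c|\Delta_k|^2/\gamma$, and the second bound finishes the proof. ∎

### B.2 Two Runs

Consider runs at levels $\tau$ and $\tau+h$, with $h\ge0$. Primes refer to the second run. Put
$$D_k=\beta_k'-\beta_k,\qquad\pi_k=s_k'-s_k,\qquad\Lambda_h=n(h+\gamma)+\tilde B .$$
Then $D_k=D_{k-1}-\gamma x_k(\pi_k-h)$. From now on, $S$ denotes the first $k\ge k_1$ with $\max(|\Delta_k|,|\Delta'_k|)>C_1r$. By Lemma 5, $S>n$ is overwhelming.

**Lemma 6.** *There is $h_0>0$ such that, for every adapted pair with $h\le h_0$, the event $\sum_{k=k_2}^{n-1}|D_k|\le C\Lambda_h$ is overwhelming.*

*Proof.* Put $\phi_k=(\gamma^2+|D_k|^2)^{1/2}$. For $k_1<k\le S$, apply (10) with $\rho=C(r+h)$. If $h_0$ is small, then $D_{k-1}^\top\mathbb E_{k-1}[x_k\pi_k]\ge c|D_{k-1}|^2-C\eta|D_{k-1}|$. Moreover,
$$\mathbb E_{k-1}|\phi_k-\phi_{k-1}|^j\le\mathbb E_{k-1}|D_k-D_{k-1}|^j\le C\gamma^j(h+\phi_{k-1}),\qquad j=1,2,3.\tag{13}$$
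Concavity of the square root, together with $|D_{k-1}|^2/\phi_{k-1}\ge\phi_{k-1}-\gamma$, now gives
$$\mathbb E_{k-1}[\phi_k-\phi_{k-1}]\le-c\gamma\phi_{k-1}+C\gamma(h+\gamma).\tag{14}$$

Let $W_k=\lambda\phi_k/\gamma$, where $\lambda=\varepsilon_0(\log B)/B$ and $\varepsilon_0\le1/4$ is small. Then $|W_k-W_{k-1}|\le2\lambda B$, $\lambda\le\varepsilon_0$ and $\lambda e^{2\lambda B}\le1$. Taylor's formula, (13) and (14) yield
$$\begin{aligned}\log\mathbb E_{k-1}e^{W_k-W_{k-1}}&\le-c\lambda\phi_{k-1}+C\lambda(h+\gamma)+C\lambda^2(h+\phi_{k-1})\\&\le-c\gamma W_{k-1}+C\lambda(h+\gamma).\end{aligned}$$
Apply the second bound of Lemma 3 with $k_0=k_1$, $k=k_2$, $w=C/\gamma$, $\alpha=c\gamma$ and $\alpha K=C\lambda(h+\gamma)$. It shows that
$$\lambda\sum_{k=k_2}^{n-1}\phi_k\le C\{n\lambda(h+\gamma)+\ell\}$$
is overwhelming. Divide by $\lambda$. ∎

### B.3 Proof of Theorems 1 and 2

Theorem 1 follows from Lemma 5 and the transfer principle, after removing the conditioning of Section A.2.

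For Theorem 2, let $\zeta_0=0$ and $\zeta_k=\Xi\zeta_{k-1}+\gamma Z_k$. Then $mL_n=\sum_{k=T}^n\zeta_k$ and $|\zeta_k|\le CB$. For an adapted run, apply (7) to $e_k=\Delta_k-\zeta_k$, with $u_k=A\Delta_{k-1}-x_k\chi_k$. By (10), $|\mathbb E_{k-1}u_k|\le C(|\Delta_{k-1}|^2+n^{-1})$. On the event of Lemma 5,
$$mR_n=-N+O(n\gamma),\qquad N=\sum_{k>k_2}H_k(x_k\chi_k-\mathbb E_{k-1}[x_k\chi_k]).\tag{15}$$
On that event $\sum_{k>k_2}|\Delta_{k-1}|\le Cn\sqrt\gamma$. Thus (10) and Lemma 2 show that
$$|N|\le C(\gamma^{1/4}\sqrt{n\ell}+\tilde B)\le C\gamma^{1/4}\sqrt{n\ell}$$
is overwhelming. Apply the transfer principle to the resulting bound on $R_n$. The rounding error $CB$ is absorbed. ∎

### B.4 Proof of Corollary 1

Here we work under the original law. Summing the recursion for $\zeta_k$ gives
$$mL_n=A^{-1}\sum_{k=T}^nZ_k+\{(\gamma A)^{-1}-I_d\}(\zeta_{T-1}-\zeta_n).$$
Fix $k$ and put $P_j=Z_k+\dots+Z_{k-j+1}$. Given the covariates, the right-continuous version of $P_j(\tau)/(1-\tau)$ is a martingale in $\tau$. Doob's inequality gives $\mathbb E\sup_{\mathcal I}|P_j|\le C\sqrt j$. By summation by parts,
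$$\zeta_k=\gamma\Xi^kP_k+\gamma^2A\sum_{j=1}^k\Xi^{j-1}P_j,$$
so $\mathbb E\sup_{\mathcal I}|\zeta_k|\le C\sqrt\gamma$.

Since $n\gamma\to\infty$, Theorem 2 now shows that $\sqrt m(\beta_n^{\rm SF}-\beta^*)=A^{-1}m^{-1/2}\sum_{k=T}^nZ_k+o_{\mathbb P}(1)$ uniformly. Each coordinate of $\{Z_k(\tau)\}_{\tau}$ lies in a sum of two pointwise measurable VC-subgraph classes with square-integrable envelopes. Such classes are Donsker (van der Vaart and Wellner, 1996, Sections 2.5, 2.6 and 2.10). The covariance is $\{\min(\tau,\tau')-\tau\tau'\}\Sigma$, which identifies the limit. ∎

## Appendix C. Proof of the Bahadur–Kiefer Law

Put $u_n=m\sqrt\gamma\,\sigma_v^2$ and $t_n=\sqrt{u_n\log(1/\gamma)}$. Since $\gamma\le n^{-2/3}$, both $n\gamma$ and $\tilde B$ are $o(t_n)$. For a true run from a fixed starting point, define
$$X_k=v^\top H_kx_k\chi_k,\qquad V(\tau)=\sum_{k>k_2}\mathbb E_{k-1}X_k^2 .$$

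### C.1 The Predictable Variance

The Gaussian law below is the usual small-step limit of the iterates (Pflug, 1986). We need it for their occupation measure, with a very small failure probability.

**Lemma 7.** *For $\varepsilon>0$ there is $C_\varepsilon$ such that $|V(\tau)-m\sqrt\gamma\sigma_v^2(\tau)|\le\varepsilon u_n$ is overwhelming whenever $n\gamma\ge C_\varepsilon\ell$.*

*Proof.* Work on the event of Lemma 5. Let $\nu$ be the empirical law of $z_k=\Delta_k/\sqrt\gamma$ for $T-1\le k<n$. Then $\int|z|^2d\nu\le C$. Define
$$q_\tau(z)=\mathbb E_0[f_\tau(x)(v^\top A^{-1}x)^2|x^\top z|].$$
By (6) and Cauchy–Schwarz, replacing $H_k$ by $A^{-1}\mathbf 1\{k\ge T\}$ changes $V$ by $O(\sqrt n)=o(u_n)$. Hence (9) gives
$$V(\tau)/(m\sqrt\gamma)=\int q_\tau\,d\nu+o(1).\tag{16}$$

For $\xi\in\mathbb R^d$ put
$$\Psi_\xi(\nu,\tau)=\int\big\{i\xi^\top Az+\tfrac12\tau(1-\tau)\xi^\top\Sigma\xi\big\}e^{i\xi^\top z}\,d\nu(z).$$
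By (10), the increment $z_k-z_{k-1}$ has conditional mean $-\gamma Az_{k-1}+O(\gamma^{3/2}\ell)$. Its second moment matrix is $\gamma\tau(1-\tau)\Sigma+O(\gamma r)$, and its third absolute moment is $O(\gamma^{3/2})$. The predictable part of the telescoping sum $\sum_{k=T}^n(e^{i\xi^\top z_k}-e^{i\xi^\top z_{k-1}})$ is therefore $-m\gamma\{\Psi_\xi(\nu,\tau)+o(1)\}$.

The sum itself has modulus at most two. Each summand divided by $\sqrt\gamma$ is at most $|\xi||x_k|$ in modulus, so Lemma 2 bounds the martingale part by $C_\xi\sqrt{n\gamma\ell}$. Thus, for each fixed $\xi$, the following is overwhelming:
$$|\Psi_\xi(\nu,\tau)|\le C_\xi\sqrt{\ell/(n\gamma)}+o(1).\tag{17}$$

Suppose that a law $\nu$ with finite second moment has $\Psi_\xi(\nu,\tau)=0$ for all $\xi$, and let $\hat\nu$ be its characteristic function. Differentiation shows that $\hat\nu(\xi)e^{\xi^\top\Gamma\xi/2}$ is constant along $t\mapsto e^{-tA}\xi$. Hence $\nu=N(0,\Gamma(\tau))$ and $\int q_\tau d\nu=\sigma_v^2(\tau)$.

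The pairs $(\nu,\tau)$ with $\int|z|^2d\nu\le C$ form a weakly compact set. On it $\Psi_\xi$ and $\int q_\tau d\nu$ are continuous, because their integrands grow at most linearly. The compact subset where $|\int q_\tau d\nu-\sigma_v^2(\tau)|\ge\varepsilon\sigma_v^2/2$ is thus covered by finitely many sets $\{|\Psi_\xi|>\delta\}$ with $\delta>0$. For large $C_\varepsilon$, (17) excludes all of them. Now use (16). ∎

### C.2 Proof of Theorem 3

*Reduction to a grid.* For an adapted pair, $N'-N$ is the sum of the conditionally centered versions of
$$(H_k'-H_k)x_k\chi_k'+H_kx_k(\pi_k-\mathbf 1\{\tau\le U_k<\tau+h\}).$$
By (6), (10) and Lemma 6, their conditional second and third moments sum to at most $C\Lambda_h$. Lemma 2 and (15) show that
$$m|R_n'-R_n|\le C(\sqrt{\Lambda_h\ell}+\tilde B+n\gamma)$$
is overwhelming. The right side is $o(t_n)$ for $0\le h\le2\sqrt\gamma/\ell$.

By the transfer principle, $mR_n$ changes by $o(t_n)$, uniformly, when the starting point is changed arbitrarily and the level by at most $\sqrt\gamma/\ell$. In view of (15), it suffices to study $v^\top N$ for true runs from one fixed starting point. Fix a small $\varepsilon>0$.

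*Upper bound.* Take $O(\ell/\sqrt\gamma)$ levels with spacing at most $\sqrt\gamma/\ell$. At each, Lemmas 5 and 7 allow $v_2=(1+\varepsilon)u_n$ and $v_3=Cu_n$ in (11). Choose $t=(1+\varepsilon)t_n$ and $\lambda=t_n/u_n$. Since $\lambda\le C(\ell/n)^{1/4}$, we have $\lambda e^{C\lambda B}\to0$. The bound (11) becomes $2\gamma^{(1+\varepsilon-o(1))/2}$. By a union bound, $|v^\top N|\le(1+\varepsilon)t_n$ at all these levels with probability tending to one.

*Lower bound.* Choose a fixed subinterval on which $\sigma_v^2(\tau)\ge(1-\varepsilon)\sigma_v^2$. Place $J=\lfloor\gamma^{-1/2}\ell^{-2}\rfloor$ equally spaced levels $\tau_j$ in it. For the run at $\tau_j$ and $k>k_2$, put
$$X_k^\circ=X_k\mathbf 1\Big\{|x_k|\le\ell,\ |\Delta_{k-1}|\le C_1r,\ \sum_{k_2<i\le k}\mathbb E_{i-1}X_i^2\le(1+\varepsilon)u_n\Big\}.$$
Let $\psi_{k,j}=\lambda X_k^\circ$ with $\lambda=(1-\varepsilon)t_n/u_n$, and let $\psi_{k,j}=0$ for $k\le k_2$.

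If $\psi_{k,j}\ne0$, then $|U_k-\tau_j|\le C\ell r=o(1/J)$. So at most one level is active at each step. The remaining hypotheses of Lemma 4 hold with
$$\delta=C\lambda\ell\to0,\qquad u=(1-\varepsilon)\log(1/\gamma),\qquad\omega=C\lambda^2nr^2\le C\sqrt\gamma\ell^2\to0,$$
because $2\log J\sim\log(1/\gamma)$. By (12),
$$\sum_k(X_k^\circ-\mathbb E_{k-1}X_k^\circ)=\lambda\sum_k\operatorname{Var}_{k-1}X_k^\circ+\tilde N_j,$$
where $\tilde N_j$ is a $\mathbb Q_j$-martingale sum with second moment at most $Cu_n$. Thus $G_j=\{|\tilde N_j|\le\varepsilon t_n\}$ has $\mathbb Q_j$-probability tending to one, uniformly in $j$. By Lemma 4, some $G_j$ occurs with $\mathbb P$-probability tending to one.

By Lemmas 5 and 7, with probability tending to one the last two restrictions in $X_k^\circ$ hold for all $j$ and $k$. By (9), the conditional second and third moments of $X_k\mathbf 1\{|x_k|>\ell\}$ sum to at most
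$$Cn\sqrt\gamma\,\mathbb E[|x|^4;|x|>\ell]=o(u_n).$$
By Lemma 2, these terms contribute $o(t_n)$ to $v^\top N$ at every $\tau_j$. Also $\sum_k(\mathbb E_{k-1}X_k^\circ)^2\le Cn\gamma=o(u_n)$, so $\sum_k\operatorname{Var}_{k-1}X_k^\circ\ge(1-2\varepsilon-o(1))u_n$. On $G_j$ we obtain $v^\top N\ge(1-5\varepsilon)t_n$. Rescaling $\varepsilon$ proves the theorem. ∎

## Appendix D. Proof of the Crossing Bounds

### D.1 Proof of Theorem 4

Take $B=n^{1/p}$, or a constant if $x$ is bounded. Then $\tilde B\asymp a_n$. For an adapted pair with $h\le h_0$, put $\bar D=m^{-1}\sum_{k=T}^nD_k$. By (2), the sequence $e_k=D_k-h\dot\beta^*(\tau)$ satisfies $e_k=\Xi e_{k-1}+\gamma u_k$ with
$$u_k=AD_{k-1}-h\mathbb E_0x-x_k(\pi_k-h).$$
On $\{S>n\}$, (7) and (10) give
$$\begin{aligned}m(\bar D-h\dot\beta^*)={}&-\sum_{k>k_2}H_k\big\{x_k(\pi_k-h)-\mathbb E_{k-1}[x_k(\pi_k-h)]\big\}\\&+O\Big((r+h)\sum_{k>k_2}|D_{k-1}|+h\sqrt n+1\Big).\end{aligned}\tag{18}$$
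This identity holds for every admissible choice of $B$. Lemmas 2 and 6 show that
$$m|\bar D-h\dot\beta^*|\le C\{\sqrt{\Lambda_h\ell}+\tilde B+(r+h)\Lambda_h+h\sqrt n\}$$
is overwhelming. Using $\ell\le\tilde B$, $r\gamma\le\sqrt{\gamma\ell/n}$ and $\max(\gamma,n^{-1/2})\le r$, we obtain (3) for the pair. The transfer principle gives (3) for all true runs with $h\le h_0/2$. For larger $h$ it follows from Theorem 1.

Now let $x_0$ range over a bounded subset of $\mathcal X$. If $C$ is large and $h_1>0$ is small, then for
$$C(\sqrt{\gamma\ell/n}+a_n/n)\le h\le h_1$$
the right side of (3), multiplied by $|x_0|$, is less than $h/M_f$. By (2), the fitted increment is then positive. For $h>h_1$ it is positive by Theorem 1. This proves (4). ∎

### D.2 Proof of Theorem 5

Take $B=n^{1/4}$. For a small constant $\alpha\in(0,1)$, chosen last, put
$$\Theta_n=\sqrt{n\gamma\ell},\qquad h=\alpha^2\Theta_n/n,\qquad\lambda=\alpha\Theta_n/(n\gamma).$$
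Then $h\le\gamma$, $nh\to\infty$ and $\lambda\le\alpha$. The constants $c,C$ below do not depend on $\alpha$. For the true runs at $\tau$ and $\tau+h$, define
$$X_k=x_0^\top H_kx_k\pi_k,\qquad Y_k=x_0^\top H_kx_k(\pi_k-h).$$

*Step 1: the runs stay apart.* The first coordinate of $D_k$ lies in $\gamma(kh+\mathbb Z)$. Since $h\to0$ and $mh\to\infty$, the average of $\operatorname{dist}(kh,\mathbb Z)$ over any $\lfloor m/2\rfloor$ consecutive integers tends to $1/4$. Hence, for every sample,
$$\sum_{T\le k\le T+m/2}|D_{k-1}|\ge cn\gamma .\tag{19}$$

By (5), monotone convergence and continuity, there are a constant $K_0$ and a nondegenerate interval $\mathcal I'\subset\mathcal I$ such that
$$\mathbb E[(x_0^\top H_k(\tau)x)^2xx^\top;|x|\le K_0]\succeq cI_d$$
for $\tau\in\mathcal I'$ and $T\le k\le T+m/2$. If $|x|\le K_0$, then $K_0|D|\,|x^\top D|\ge(x^\top D)^2$. For these $k$, (9) therefore gives $\mathbb E_{k-1}[X_k^2;|x_k|\le K_0]\ge c|D_{k-1}|$ on $\{S\ge k\}$. With (19),
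$$\sum_{k>k_2}\mathbb E_{k-1}[X_k^2;|x_k|\le K_0]\ge cn\gamma\quad\text{on }\{S>n\}.\tag{20}$$

*Step 2: changing the measure.* Place $J=\lfloor n^{1/5}\rfloor$ equally spaced levels $\tau_j$ in the left half of $\mathcal I'$. For the pair at $\tau_j$ and $\tau_j+h$, put
$$\psi_{k,j}=\lambda X_k\mathbf 1\Big\{|x_k|\le K_0,\ k_2<k\le S,\ \sum_{i=k_2}^{k-1}|D_i|\le Kn\gamma\Big\},$$
where $K$ is fixed in Step 3. If $\psi_{k,j}\ne0$, then $|U_k-\tau_j|\le Cr=o(1/J)$, so at most one pair is active at each step. By (10) we may take
$$\delta=C\alpha,\qquad u=CK\alpha^2\ell,\qquad\omega=CKr\ell\to0 .$$
For given $K$, Lemma 4 applies once $\alpha$ is small.

*Step 3: the pair under $\mathbb Q_j$.* By (12) and (13), the change of measure alters the left side of (14) by at most $C\alpha\gamma\phi_{k-1}$. For small $\alpha$ and $k_1<k\le S$,
$$\mathbb E^{\mathbb Q_j}_{k-1}[\phi_k-\phi_{k-1}]\le-c\gamma\phi_{k-1}+C\gamma^2,\tag{21}$$
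with constants independent of $K$. Iterating from $k_1$ gives $\mathbb E^{\mathbb Q_j}[\phi_k;S>k]\le C\gamma$ for $k\ge k_2$.

Let $\sum'$ denote summation over $k_2<k\le\min(S,n)$. By (12) and (13), the $\mathbb Q_j$-martingale part of $\sum'(\phi_k-\phi_{k-1})$ has second moment at most $Cn\gamma^3$. Summing (21) and using $\phi_k\ge0$, we find
$${\textstyle\sum'}\phi_{k-1}\le C_2n\gamma+O_{\mathbb Q_j}(\sqrt{n\gamma}),$$
where $C_2$ does not depend on $K$ or $\alpha$. Fix $K=C_2+1$.

By (10) and (12), the sum $\tilde N_j=\sum'(Y_k-\mathbb E^{\mathbb Q_j}_{k-1}Y_k)$ has second moment at most $Cn\gamma$ under $\mathbb Q_j$. Hence
$$G_j=\Big\{{\textstyle\sum'}\phi_{k-1}\le Kn\gamma,\ \ |\tilde N_j|\le\ell^{1/4}\sqrt{n\gamma}\Big\}$$
has $\mathbb Q_j$-probability tending to one, uniformly in $j$. By Lemmas 4 and 5, with $\mathbb P$-probability tending to one some pair satisfies both $G_j$ and $S>n$.

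*Step 4: this pair crosses.* For this pair, $\psi_{k,j}=\lambda X_k\mathbf 1\{|x_k|\le K_0\}$ for all $k>k_2$. Since $h+|D_{k-1}|\le Cr$, (10) gives
$$\operatorname{Cov}_{k-1}(Y_k,\psi_{k,j})=\lambda\mathbb E_{k-1}[X_k^2;|x_k|\le K_0]+O(\lambda r|D_{k-1}|).$$
By (12) and (20),
$$\sum_{k>k_2}(Y_k-\mathbb E_{k-1}Y_k)=\tilde N_j+\sum_{k>k_2}\operatorname{Cov}_{k-1}(Y_k,\psi_{k,j})\ge(c\alpha-o(1))\Theta_n .$$
The error term in (18) is $O(rn\gamma+h\sqrt n+1)=o(\Theta_n)$, because $\sqrt n\gamma\to0$. Therefore
$$m\,x_0^\top\bar D\le(C\alpha^2-c\alpha+o(1))\Theta_n\le-c\alpha\Theta_n/2\tag{22}$$
for small $\alpha$. This proves $\mathcal W_n(x_0)\ge h=\alpha^2\sqrt{\gamma\ell/n}$.

*Step 5: the mean covariate.* For $x_0=\mathbb E_0x$, (2) gives $x_0^\top A^{-1}x=1/f_\tau(x)\ge1/M_f$, so (5) holds. By (3), $|\bar D|\le Cn^{-3/4}$ for all the pairs considered. Also $|\bar x_n-\mathbb E_0x|=O_{\mathbb P}(n^{-1/2})$. Replacing $x_0$ by $\bar x_n$ thus changes the left side of (22) by $o_{\mathbb P}(1)$. ∎

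### D.3 Proof of Proposition 1

Choose $\varepsilon\in(0,\kappa)$ so small that $q=1/(\kappa+\varepsilon)$ satisfies $q>p$ and $3q\varepsilon<1/4-1/q$. Let $x=(1,z)^\top$, where $z$ is symmetric and $\mathbb P(|z|>t)=t^{-q}$ for $t\ge1$. Let $y$ be uniform on $(0,1)$ and independent of $z$. Then Assumptions 1 and 2 hold, with $\beta^*(\tau)=(\tau,0)^\top$ and $A=\operatorname{diag}(1,\mathbb E_0z^2)$. Take $x_0=(1,1)^\top$.

If $n\gamma>n^{2\kappa}$, the claim follows from Theorem 5. Passing to subsequences, we may assume $n\gamma\le n^{2\kappa}$. Take $B=n^{1/q}\ell$ and $h=n^{\kappa-1}$, so that $\Lambda_h\le Cn^{2\kappa}$. Call observation $k$ *large* if $|x_k|>n^\kappa$. The following two statements hold with probability tending to one.

1. No two large observations have responses within $n^{-3q\varepsilon}$ of each other. Indeed, the expected number of such pairs is $O(n^{-q\varepsilon})$.
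2. Some $k^*\in[T,T+m/2]$ has $z_{k^*}\ge n^{\kappa+\varepsilon/2}$ and $y_{k^*}$ in the middle third of $\mathcal I$. Indeed, the number of such indices is binomial with mean of order $n^{q\varepsilon/2}$.

Consider the true runs on a grid of $\mathcal I$ with spacing $h$. It has at most $n$ points, so the overwhelming events above hold for all consecutive pairs with probability tending to one. For $k>k_2$,
$$|x_k^\top\beta_{k-1}(\tau)-\tau|\le C_1Br=o(n^{-3q\varepsilon}).$$
Hence $s_{k^*}=0$ at the lowest level and $s_{k^*}=1$ at the highest. Some consecutive pair $(\tau,\tau+h)$ therefore has $\pi_{k^*}=1$. For that pair, any $k>k_2$ with $\pi_k\ne0$ satisfies $|y_k-\tau|=o(n^{-3q\varepsilon})$. So $k^*$ is the only large observation after time $k_2$ with $\pi_k\ne0$.

In (18), split
$$x_k(\pi_k-h)=\big[x_k\pi_k\mathbf 1\{|x_k|\le n^\kappa\}-hx_k\big]+x_k\pi_k\mathbf 1\{|x_k|>n^\kappa\}.$$
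The bracket is bounded by $2n^\kappa$. Lemma 2, with $n^\kappa$ in place of $B$, bounds its centered weighted sum by $Cn^\kappa\sqrt\ell$, simultaneously for all consecutive pairs. By (9), the conditional means of the last term sum in norm to at most
$$C\Lambda_h\,\mathbb E[|x|^2;|x|>n^\kappa]\le C\Lambda_hn^{-2\kappa}\le C.$$
The error term of (18) and $mh\dot\beta^*$ are both $O(n^\kappa)$. For the selected pair,
$$m\,x_0^\top\bar D=-x_0^\top H_{k^*}x_{k^*}+O(n^\kappa\sqrt\ell)=-(1+o(1))\frac{z_{k^*}}{\mathbb E_0z^2}<0 .$$
Thus $\mathcal W_n(x_0)\ge h=n^{\kappa-1}$. ∎
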